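\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Ax}{\mathcal{A}^p_x}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[A short proof of a verification theorem]{A short proof of a verification theorem for controlled jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the verification theorem of Hern\'andez-Hern\'andez, Jacka and Mijatovi\'c for infinite horizon control of jump processes defined by a martingale problem. Under uniform integrability and transversality conditions, a nonnegative $C^2$ solution of the Hamilton--Jacobi--Bellman equation bounds the cost of every admissible policy from below, and any admissible policy attaining the infimum in the equation is optimal. The proof rests on optional stopping for a bounded martingale and on monotone convergence. It uses no semimartingale characteristics, It\^o formula or stochastic integrals, and it does not need the polynomial growth assumption of the original theorem.
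\end{abstract}

\keywords{Control martingale problem, verification theorem, Dynkin's formula}

\maketitle

\section{Introduction}

A very general setting for the control of jump processes in continuous time is that of Hern\'andez-Hern\'andez, Jacka and Mijatovi\'c \cite{HJM}. There a policy $\alpha=(\sigma,\nu,\mu)$ selects the volatility, the jump measure and the drift of a state process $X$ in $\R^n$, with the aim of minimising
\begin{equation}\label{E:J}
J(X,\alpha):=\E\left[\int_0^\infty e^{-\int_0^s q(X_r,\alpha_r)\dd r}f(X_s,\alpha_s)\dd s\right].
\end{equation}
The running cost $f$ is nonnegative, and the discount rate $q$ is nonnegative and bounded. An action $a=(\sigma,\nu,\mu)$ affects the state through the operator
\begin{equation}\label{E:L}
\begin{split}
L^a g(z):={}&(u+\mu)^T\nabla g(z)+\tfrac12\Tr\big(\sigma^T\,\mathrm{H}g(z)\,\sigma\big)\\
&+\int_{\R^n_0}\big(g(z+y)-g(z)-y^T\nabla g(z)\big)\,\nu(\dd y),
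\end{split}
\end{equation}
where $u\in\R^n$ is fixed. The main result of that paper, \cite[Theorem~5.13]{HJM}, gives conditions under which a classical solution $\phi$ of the Hamilton--Jacobi--Bellman (HJB) equation is the value function. We contribute an elementary proof, which also removes one of the hypotheses.

For controlled stochastic differential equations, verification theorems are obtained by applying It\^o's formula to $\phi(X)$; see \cite{FS} for diffusions and \cite{OS} for jump diffusions. The underlying martingale principle is surveyed in \cite{Davis}. In \cite{HJM} no equation for $X$ is given. One only has a local martingale for each \emph{compactly supported} test function, whereas $\phi$ is typically unbounded. Stopping at the exit from a ball does not by itself close this gap, because $L^a$ is nonlocal and $X$ may leave the ball by an arbitrarily large jump.

The proof in \cite{HJM}, which is the only one we know in this generality, has four stages.
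\begin{itemize}[leftmargin=0.9cm]
\item[a)] Cut-offs, stopping times and estimates uniform in the cut-off extend the martingale problem to bounded $C^2$ functions \cite[Lemma~A.1, Theorem~A.3]{HJM}.
\item[b)] By \cite[Theorem~II.2.42]{JS}, $X$ is then a semimartingale whose characteristics are determined by $\alpha$ \cite[Proposition~4.4]{HJM}.
\item[c)] It\^o's formula and compensation of the jump measure extend the martingale problem a second time, to functions of polynomial growth \cite[Lemma~A.4]{HJM}.
\item[d)] Stochastic integration by parts introduces the discount, and a further localisation and passage to the limit finish the proof.
\end{itemize}

We apply the cut-offs of stage a) to $\phi$ itself. Since $\phi\ge0$, they can be chosen to increase to $\phi$. On a fixed ball their images under $L^a$ then increase to $L^a\phi$, because $\nu$ is a positive measure. Monotone convergence therefore replaces the uniform estimates, and stages b) and c) disappear. The discount is handled by ordinary calculus along each path. This gives two results.
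\begin{itemize}[leftmargin=0.9cm]
\item[i)] \emph{Dynkin's formula.} For every admissible pair, the discounted Dynkin formula holds at an explicit sequence of stopping times for all nonnegative $C^2$ functions, with the value $+\infty$ allowed (Lemma~\ref{L:Dynkin}).
\item[ii)] \emph{Verification theorem.} Let $\phi$ be a nonnegative $C^2$ solution of the HJB equation satisfying the uniform integrability and transversality conditions of \cite{HJM}. Then $\phi$ is a lower bound for the cost, and admissible policies attaining the infimum in the equation are optimal (Theorem~\ref{T:Main}). No growth bound on $\phi$ is assumed.
\end{itemize}
The statement in \cite{HJM} also calls these optimal policies ``(stationary) Markov''. This describes the intended case, in which the infimum is attained by a feedback, and Theorem~\ref{T:Main} covers that case. It does not follow from the hypotheses as written; a counterexample is given in Remarks~\ref{R:Main}.

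The ingredients of the proof have precedents. The closest is due to Berger, K\"uhn and Schilling \cite[Lemma~1]{BKS}. They observe that a L\'evy generator makes sense, with values in $(-\infty,\infty]$, on every nonnegative $g\in C^2$, and that cutting off $g$ lowers its image on a ball. By Fatou's lemma they obtain an upper bound for $\E[g(X_\tau)]$. The estimate $\phi\le J$ requires the opposite inequality, and we reach equality by keeping the ball fixed while the cut-offs increase. Sandri\'c \cite{Sandric} uses cut-offs and dominated convergence for Lyapunov functions of L\'evy-type processes, under a local boundedness condition on the jump integral. Our treatment of the discount is the classical integration by parts for martingales \cite[Section~1.2]{SV}. Formula \eqref{E:Identity} below is an instance of what control theory calls the fundamental identity; see, for example, \cite[Proposition~5.5]{FG}. The stopping times and the last two limits are essentially those of \cite{HJM}. None of these works is needed to follow the proof.

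Sections~\ref{S:Notation} and~\ref{S:Setting} fix the notation and the model. Dynkin's formula is stated in Section~\ref{S:Dynkin} and the verification theorem in Section~\ref{S:Main}. Section~\ref{S:Ext} records two extensions. The two proofs are in the appendices.

\section{Notation}\label{S:Notation}

We write $\nabla g$ and $\mathrm{H}g$ for the gradient and Hessian of $g\in C^2(\R^n)$, and $C_c^2(\R^n)$ for the $C^2$ functions with compact support. The space $\mathrm{M}_{n\times n}(\R)$ of real square matrices carries the Frobenius norm $\|\cdot\|$. Put $\R^n_0:=\R^n\setminus\{0\}$, fix $p\ge2$, and let $\mathcal{M}_p$ be the set of Borel measures $\nu$ on $\R^n_0$ with $\int|y|^2\vee|y|^p\,\nu(\dd y)<\infty$.

As is implicit in \cite{HJM}, the Borel structure of $\mathcal{M}_p$ makes $\nu\mapsto\nu(B)$ measurable for each Borel set $B$. All time integrands below are then progressively measurable. Filtrations satisfy the usual conditions.

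\section{Stochastic control setting}\label{S:Setting}

The model is that of \cite[Section~3.1]{HJM}, started at time $0$ from a point $x\in\R^n$.
\begin{itemize}[leftmargin=0.9cm]
\item[(i)] \emph{Actions.} These form an open set $A\subseteq \mathrm{M}_{n\times n}(\R)\times\mathcal{M}_p\times\R^n$. To $a=(\sigma,\nu,\mu)\in A$ we attach the operator \eqref{E:L} and the number
\[
Q(a):=|\mu|+\|\sigma\|^2+\int_{\R^n_0}|y|^2\vee|y|^p\,\nu(\dd y).
\]
\item[(ii)] \emph{Admissible pairs.} The class $\Ax$ consists of the adapted c\`adl\`ag processes $(X,\alpha)$ with values in $\R^n\times A$, each on its own filtered probability space $(\Omega,\mathcal{F},(\mathcal{F}_t),\Prb)$, such that $X_0=x$ and the following hold.
\begin{itemize}[leftmargin=1.2cm]
\item[(\textbf{H1})] For every $h\in C_c^2(\R^n)$, the process $h(X_t)-\int_0^tL^{\alpha_s}h(X_{s-})\dd s$, $t\ge0$, is a local martingale.
\item[(\textbf{H2})] Almost surely, $\int_0^tQ(\alpha_s)\dd s<\infty$ for all $t\ge0$.
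\end{itemize}
In \cite{HJM} the pair must also be unique in law. Everything below holds with or without this requirement.
\end{itemize}

\begin{remarks}\label{R:Setting}\leavevmode
\begin{itemize}[leftmargin=0.9cm]
\item[i)] A c\`adl\`ag path has at most countably many jumps, so $X_{s-}$ may be replaced by $X_s$ in (\textbf{H1}).
\item[ii)] If $h\in C_c^2(\R^n)$, then $\nabla h$ and $\mathrm{H}h$ are bounded. By Taylor's formula there is a constant $c_h$ such that
\begin{equation}\label{E:Bound}
|L^ah(z)|\le c_h\,(1+Q(a)),\qquad z\in\R^n,\ a\in A.
\end{equation}
\item[iii)] If $g\in C^2(\R^n)$ is nonnegative and $z$ is fixed, the integrand in \eqref{E:L} is at least $-c|y|^2$ for some constant $c$. This follows from Taylor's formula for $|y|\le1$, and from $g(z+y)\ge0$ for $|y|>1$. Hence \eqref{E:L} defines $L^ag(z)\in(-\infty,\infty]$.
\end{itemize}
\end{remarks}

\section{First result: Dynkin's formula}\label{S:Dynkin}

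Let $q:\R^n\times A\to[0,\infty)$ be bounded and measurable. For $(X,\alpha)\in\Ax$ and $m\in\mathbb{N}$, define
\[
q_s:=q(X_s,\alpha_s),\qquad D_s:=e^{-\int_0^sq_r\dd r},\qquad
\tau_m:=\inf\Big\{s\ge0:\ |X_s|+\int_0^sQ(\alpha_r)\dd r>m\Big\}.
\]
By (\textbf{H2}), the adapted process in the braces is finite and c\`adl\`ag, so its paths are locally bounded. The $\tau_m$ are therefore stopping times increasing to $\infty$ almost surely, and
\begin{equation}\label{E:Stop}
|X_s|\le m\quad\text{for }s<\tau_m,\qquad\qquad\int_0^{\tau_m}Q(\alpha_s)\dd s\le m.
\end{equation}

\begin{lemma}[\textbf{Dynkin's formula}]\label{L:Dynkin}
Let $(X,\alpha)\in\Ax$, $t\ge0$, $m\in\mathbb{N}$ and $\tau:=t\wedge\tau_m$. For every nonnegative $g\in C^2(\R^n)$,
\begin{equation}\label{E:Dynkin}
\E\big[D_\tau g(X_\tau)\big]=g(x)+\E\int_0^\tau D_s\,(L^{\alpha_s}g-q_sg)(X_s)\dd s.
\end{equation}
The negative part of the integrand is $\dd s\otimes\dd\Prb$-integrable on $\{s<\tau\}$, and the common value of the two sides may be $+\infty$.
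\end{lemma}

The proof is in Appendix~\ref{A:Dynkin}.

\section{Control problem and verification theorem}\label{S:Main}

Let $f:\R^n\times A\to[0,\infty)$ be measurable. With $J$ as in \eqref{E:J}, the \emph{value function} is
\[
V(x):=\inf\{J(X,\alpha):(X,\alpha)\in\Ax\},
\]
and a pair attaining this infimum is \emph{optimal}. For a nonnegative $\phi\in C^2(\R^n)$, set
\[
R(z,a):=L^a\phi(z)-q(z,a)\phi(z)+f(z,a).
\]
The following four conditions are those of \cite[Section~5]{HJM}.
\begin{itemize}[leftmargin=1.6cm]
\item[(\textbf{HJB})] $\inf_{a\in A}R(z,a)=0$ for every $z\in\R^n$.
\item[(\textbf{UI})] For every admissible pair and every $t\ge0$, the variables $D_{t\wedge\rho}\,\phi(X_{t\wedge\rho})$, with $\rho$ ranging over the stopping times, are uniformly integrable.
\item[(\textbf{TC})] Every admissible pair with $J(X,\alpha)<\infty$ has $\liminf_{t\to\infty}\E[D_t\phi(X_t)]=0$.
\item[(\textbf{OC})] For every $x$ there is $(\hat X^x,\hat\alpha^x)\in\Ax$ such that, almost surely, $R(\hat X^x_s,\hat\alpha^x_s)=0$ for all $s\ge0$.
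\end{itemize}

\begin{theorem}[\textbf{Verification}]\label{T:Main}
Let $\phi\in C^2(\R^n)$ be nonnegative and satisfy \textup{(\textbf{HJB})}, \textup{(\textbf{UI})} and \textup{(\textbf{TC})}. Then, for all $x\in\R^n$ and $(X,\alpha)\in\Ax$,
\begin{equation}\label{E:Identity}
J(X,\alpha)=\phi(x)+\E\int_0^\infty D_s\,R(X_s,\alpha_s)\dd s
\end{equation}
in $[0,\infty]$. In particular:
\begin{itemize}[leftmargin=0.9cm]
\item[\textup{i)}] $\phi(x)\le J(X,\alpha)$ for all $x\in\R^n$ and $(X,\alpha)\in\Ax$.
\item[\textup{ii)}] If \textup{(\textbf{OC})} also holds, then $\phi(x)=J(\hat X^x,\hat\alpha^x)=V(x)$ for all $x$. Thus $\phi$ is the value function and $\{\hat\alpha^x:x\in\R^n\}$ is a family of optimal policies.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{A:Main}.

\begin{remarks}\label{R:Main}\leavevmode
\begin{itemize}[leftmargin=0.9cm]
\item[i)] In \cite[Theorem~5.13]{HJM}, conclusions i) and ii) are obtained under the additional assumption that $\phi(z)\le C(1+|z|^r)$ for some $C>0$ and $r\in[2,p]$.
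\item[ii)] Suppose that (\textbf{OC}) is realised by a feedback, that is, $\hat\alpha^x_s=\bar a(\hat X^x_s)$ for a measurable map $\bar a:\R^n\to A$. Then the optimal policies in the theorem are stationary Markov policies. This is automatic when, for each $z$, the function $R(z,\cdot)$ has a unique zero $\bar a(z)$ and $\bar a$ is measurable.
\item[iii)] Without a proviso of this kind, the policies in (\textbf{OC}) need not be Markov, and the proof in \cite{HJM} does not address the point. Take $n=1$, $u=0$, $q\equiv1$ and $f\equiv\phi\equiv0$, and allow all actions. Then $R\equiv0$, all the hypotheses hold, and any admissible pair can serve in (\textbf{OC}). Let $W$ be a Brownian motion and $\xi$ an independent, $\mathcal{F}_0$-measurable, symmetric random sign. The pair $\alpha_s=(1,0,\xi)$, $X_s=x+\xi s+W_s$ is admissible, since given $\xi$ the policy is constant. Both values of $\xi$ have positive conditional probability given $X_s$, so $\alpha_s$ is not a function of $(s,X_s)$.
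\end{itemize}
\end{remarks}

\section{Extensions}\label{S:Ext}

\subsection{Smaller classes of admissible controls}
The proof of \eqref{E:Identity} for a given pair uses (\textbf{UI}) and (\textbf{TC}) for that pair only. Theorem~\ref{T:Main} therefore remains true if $\Ax$ is replaced by any subclass, both in the hypotheses and in the conclusions.

\subsection{Arbitrary L\'evy measures}
The moments of $\nu$ enter only through Remarks~\ref{R:Setting}. To allow all L\'evy measures, replace $y^T\nabla g(z)$ in \eqref{E:L} by $y^T\nabla g(z)\mathbf{1}_{\{|y|\le1\}}$, and replace $|y|^2\vee|y|^p$ by $1\wedge|y|^2$ in the definitions of $\mathcal{M}_p$ and $Q$. The bound \eqref{E:Bound} still holds, by Taylor's formula for $|y|\le1$ and by boundedness of $h$ for $|y|>1$. Remark~\ref{R:Setting}\,iii) holds with the lower bound $-c(1\wedge|y|^2)$. Lemma~\ref{L:Dynkin} and Theorem~\ref{T:Main} then hold for this model, with the same proofs.

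\appendix

\section{Proof of Lemma \ref{L:Dynkin}}\label{A:Dynkin}

\begin{proof}
\emph{Step 1: compact support.} Let $h\in C_c^2(\R^n)$, and put
\[
I_s:=\int_0^sL^{\alpha_r}h(X_r)\dd r,\qquad M_s:=h(X_s)-I_s.
\]
By (\textbf{H1}), $(M_{s\wedge\tau})_{s\ge0}$ is a local martingale. By \eqref{E:Bound} and \eqref{E:Stop} it is bounded by $\sup|h|+c_h(t+m)$, so it is a martingale. The paths of $D$ and $I$ are locally absolutely continuous, whence
\[
D_\tau=1-\int_0^\tau q_sD_s\dd s,\qquad
D_\tau I_\tau=\int_0^\tau D_s\big(L^{\alpha_s}h(X_s)-q_sI_s\big)\dd s.
\]
Multiply the first identity by $M_\tau$, add the second, and substitute $I_s=h(X_s)-M_s$. The result is
\[
D_\tau h(X_\tau)=M_\tau+\int_0^\tau D_s\,(L^{\alpha_s}h-q_sh)(X_s)\dd s-\int_0^tq_sD_s\,(M_\tau-M_{s\wedge\tau})\dd s.
\]
Every term is bounded, and $\E[M_\tau]=h(x)$. The last integral has mean zero by Fubini's theorem, because $q_sD_s$ is bounded and $\mathcal{F}_s$-measurable and $\E[M_\tau\mid\mathcal{F}_s]=M_{s\wedge\tau}$. Taking expectations proves \eqref{E:Dynkin} for $h$.

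\smallskip
\emph{Step 2: increasing cut-offs.} Choose a radially nonincreasing $\zeta\in C_c^2(\R^n)$ equal to $1$ on the unit ball, and let $g_k(z):=\zeta(z/k)g(z)$ for integers $k>m$. Then $g_k\in C_c^2(\R^n)$ and $0\le g_k\uparrow g$.

If $|z|\le m$, then $g_k=g$ near $z$. Hence the only quantity in $L^ag_k(z)-q(z,a)g_k(z)$ that depends on $k$ is $g_k(z+y)$, under the integral sign in \eqref{E:L}, and it increases to $g(z+y)$. That integral is finite for $k=m+1$, so monotone convergence and \eqref{E:Stop} give
\[
D_s\,(L^{\alpha_s}g_k-q_sg_k)(X_s)\ \uparrow\ D_s\,(L^{\alpha_s}g-q_sg)(X_s)\qquad\text{for }s<\tau.
\]
The first term of this sequence is $\dd s\otimes\dd\Prb$-integrable on $\{s<\tau\}$, by \eqref{E:Bound} and \eqref{E:Stop}. In particular, the limit has an integrable negative part. Also $0\le D_\tau g_k(X_\tau)\uparrow D_\tau g(X_\tau)$. Step~1 gives \eqref{E:Dynkin} for each $g_k$, and monotone convergence on both sides gives it for $g$.
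\end{proof}

\section{Proof of Theorem \ref{T:Main}}\label{A:Main}

\begin{proof}
Fix $(X,\alpha)\in\Ax$ and write $f_s:=f(X_s,\alpha_s)$ and $R_s:=R(X_s,\alpha_s)$. Both are nonnegative, the latter by (\textbf{HJB}). Take $g=\phi$ in \eqref{E:Dynkin} and add $\E\int_0^\tau D_sf_s\dd s\in[0,\infty]$ to both sides. Since no term equals $-\infty$, we obtain
\begin{equation}\label{E:Finite}
\E\int_0^\tau D_sf_s\dd s+\E\big[D_\tau\phi(X_\tau)\big]=\phi(x)+\E\int_0^\tau D_sR_s\dd s
\end{equation}
for $\tau=t\wedge\tau_m$.

Let $m\to\infty$. Almost surely, $t\wedge\tau_m=t$ for all large $m$. The two integral terms converge by monotone convergence, and $\E[D_\tau\phi(X_\tau)]\to\E[D_t\phi(X_t)]$ by (\textbf{UI}). Thus \eqref{E:Finite} holds with $\tau=t$.

Now let $t\to\infty$. The right-hand side of \eqref{E:Finite} increases to that of \eqref{E:Identity}. The lower limit of the left-hand side is $J(X,\alpha)$: this follows from (\textbf{TC}) if $J(X,\alpha)<\infty$, and from $\phi\ge0$ otherwise. This proves \eqref{E:Identity}.

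Since $R\ge0$, assertion i) follows, and so $\phi\le V$. For the pair in (\textbf{OC}) the integral in \eqref{E:Identity} vanishes. Therefore $V(x)\le J(\hat X^x,\hat\alpha^x)=\phi(x)\le V(x)$, which is ii).
\end{proof}

\end{document}
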